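# From integrality gaps to approximation thresholds for projects with variable-intensity activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the lower bounds for project scheduling with variable-intensity activities can still be improved once the precedence constraints have been convexified. Consider any class of instances that is closed under splitting activities into parallel parts, with a finite, convex, piecewise linear cost of the resource loads. We prove that, unless P = NP, the best factor within which the optimum can be estimated in polynomial time is exactly the integrality gap of one compact linear program. If the horizon and the number of resources are bounded and the class is also closed under adding arcs, a polynomial algorithm finds a plan attaining this factor. For the makespan in continuous time with a fixed number of resources, we determine the threshold for every family of efficiently computable concave intensity functions. With one resource, an approximation scheme exists precisely when they are power functions with a common exponent. All hardness statements rest on the recently announced constant-factor NP-hardness of balanced cuts.

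**Keywords:** Project scheduling – Linear programming relaxations – Integrality gap – Hardness of approximation

## 1. Introduction

Exact methods for resource-constrained project scheduling usually describe the precedence constraints as tightly as possible and add the resource constraints as linear inequalities. Kis [7] developed this approach for the problem RCPSVP, in which the intensity of an activity may change from period to period, and concluded that harder instances call for further polyhedral results. We will determine how far any polynomial-time bound can get in the worst case.

The data of RCPSVP are a horizon $T$, a set $R$ of resources, and an acyclic digraph $(N,A)$ of activities. Activity $i$ receives intensities $0\le x^i_t\le a^i$ that sum to 1 and vanish outside the periods $r^i,\dots,d^i$. If $(i,j)\in A$, all periods used by $i$ precede those used by $j$. The *load* of resource $k$ in period $t$ is $y_{kt}=\sum_i q^i_kx^i_t$. Load above the internal capacity $b^k_t$ is covered by external capacity at unit cost $c^k_t$. We take the external capacity to be unlimited, as in the benchmark instances of [7, Section 7.1]. Limits are discussed in Section 5.1.

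*Example 1.* Let $T=3$, and take one resource with internal capacity 2. Activity 1 precedes activity 2, and both have $a^i=1$ and requirement 3. One of them is confined to a single period, so every plan needs external capacity. However, the loads $(3,2,1)$ and $(1,2,3)$ are attainable, and their average $(2,2,2)$ needs none.

Now cut each activity into two halves of requirement $3/2$. If only corresponding halves are joined by arcs, the load $(2,2,2)$ becomes attainable. If all four arcs are present, nothing is gained. □

Our main result is that, with many parts instead of two, these two situations are NP-hard to tell apart up to an arbitrarily small error. This holds for every project and every fractional solution. Thus every integrality gap is also a hardness result.

Variable intensities go back to Węglarz [15]. Hans [5] solved RCPSVP by branch-and-price, and Kis [7] by branch-and-cut based on the polytope of two activities. For the makespan with one resource, Makarychev and Panigrahi [9] obtained the ratio $2+\varepsilon$ for concave intensity functions and $1+\varepsilon$ for power functions with a common exponent.

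The factor 2 for identical machines was shown to be tight by Svensson [14] under a conjecture of Bansal and Khot [1]. Bazzi and Norouzi-Fard [2] extended this to preemption under a hypothesis on layered graphs. Recently, Jansen and Ohnesorge [6] derived the layered graphs needed for that reduction from the hardness of sparsest cut [3, 11]. These results concern particular problems and ratios.

General theorems equating gaps and thresholds are known for constraint satisfaction under the Unique Games Conjecture; see Raghavendra [12] and Kumar et al. [8]. The latter work, which is the closest in spirit, treats monotone covering and packing constraints with a linear objective. In our setting the objective depends nonlinearly on the loads, which couple all activities.

In this paper we first define the window formulation and state the main theorems (Section 2). We relate it to earlier formulations in Section 3. In Section 4 we construct hard layered graphs with a symmetry that lets them encode any fractional solution. Section 5 proves the main theorems and gives the matching algorithm for a bounded horizon and number of resources. Section 6 determines the makespan thresholds for concave intensity functions. Every NP-hardness statement depends on Theorem 3, which we quote from the preprints [3, 11]. All reductions are proved here.

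## 2. The window formulation

We use a slightly more general model. A *project* $I$ consists of a horizon $T$, an acyclic digraph $(N,A)$, and a rational polytope $P^i(s,e)$ for each activity $i$ and each *window* $[s,e]$, $1\le s\le e\le T$. The polytope contains the load vectors with which $i$ can be executed within the window. It may be empty, and enlarging the window can only enlarge it. Polytopes are given by linear systems, with auxiliary variables allowed.

A *plan* chooses for each $i$ a window $[s^i,e^i]$ and a point of $P^i(s^i,e^i)$, such that $e^i<s^j$ for all $(i,j)\in A$. Its *load* is the sum of the chosen points. Let $Y(I)$ be the set of loads of plans, which we assume is nonempty.

An *instance* is a project together with a cost function $F$ of the load. We assume that $F$ is finite, nonnegative, convex and piecewise linear, and is given by a linear program. Put $\mathrm{OPT}=\min\{F(y):y\in Y(I)\}$.

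For RCPSVP, $P^i(s,e)$ consists of the vectors $(q^i_kx^i_t)_{k,t}$, where $x^i$ is an intensity assignment vanishing outside $[s,e]$. The cost may be that of external capacity, $\sum c^k_t\max\{0,y_{kt}-b^k_t\}$, or for example the peak load. The model also contains the deadline version of the discrete time/cost trade-off problem. There $P^i(s,e)$ is the interval from the cost of the cheapest mode that fits the window to the largest cost of any mode.

The *window formulation* has a variable $\lambda^i_{se}\ge0$ whenever $P^i(s,e)\ne\emptyset$:

$$\sum_{s,e}\lambda^i_{se}=1,\qquad i\in N, \tag{1a}$$

$$\sum_{s,e:\ e\ge t}\lambda^i_{se}+\sum_{s,e:\ s\le t}\lambda^j_{se}\le1,\qquad (i,j)\in A,\ 1\le t\le T, \tag{1b}$$

$$y\in\sum_{i\in N}\sum_{s,e}\lambda^i_{se}P^i(s,e). \tag{1c}$$

Let $Y^*(I)\supseteq Y(I)$ be the set of feasible $y$, and put $\mathrm{LP}=\min\{F(y):y\in Y^*(I)\}$. Multiplying the right hand side of the system for $P^i(s,e)$ by $\lambda^i_{se}$ makes (1c) linear. Hence LP is computable in polynomial time.

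A *split* of $I$ is obtained as follows. For some $n$, replace each activity $i$ by $n$ copies with polytopes $\frac1nP^i(s,e)$. Replace each arc $(i,j)$ by any set of arcs from copies of $i$ to copies of $j$. In RCPSVP this divides the requirements by $n$ and leaves the other numerical data unchanged.

Distances between loads are measured in the maximum norm. Our main result is the following.

**Theorem 1.** *Fix a project $I$, a point $y^*\in Y^*(I)$ and $\varepsilon>0$. Given a split $I'$ of $I$, it is NP-hard to distinguish the following cases:*

(a) *some point of $Y(I')$ is within $\varepsilon$ of $y^*$;*

(b) *every point of $Y(I')$ is within $\varepsilon$ of $Y(I)$.*

For a class $\mathcal C$ of instances, let $\mathrm{gap}(\mathcal C)$ be the least $\rho\ge1$ such that $\mathrm{OPT}\le\rho\,\mathrm{LP}$ throughout $\mathcal C$, or $\infty$ if there is none. An algorithm *estimates the optimum within $\rho$* if it outputs a number $z$ with $z\le\mathrm{OPT}\le\rho z$.

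**Theorem 2.** *Let $\mathcal C$ be closed under taking splits, with $F$ unchanged. For every $1\le\rho<\mathrm{gap}(\mathcal C)$, it is NP-hard to estimate the optimum on $\mathcal C$ within $\rho$. If $\mathrm{gap}(\mathcal C)$ is finite, the window formulation estimates it within $\mathrm{gap}(\mathcal C)$.*

One may restrict the horizon, the number of resources, the maximum intensities, the time windows, the capacities and the costs in any way without losing closure. One may also bound the *depth*, that is, the number of activities on a path. In contrast, chains and trees are not closed under splitting.

## 3. Comparison with earlier formulations

For RCPSVP, the window formulation convexifies the precedence constraints completely. Inequalities (1b) and the quantile argument below adapt standard tools for fixed durations; see Möhring et al. [10].

**Lemma 1.** *For RCPSVP, $Y^*(I)=\operatorname{conv}Y(I)$. The load of a solution of (1) can be written as a convex combination of loads of plans in polynomial time.*

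*Proof.* A solution of (1) gives each activity $i$ a random window, with distribution $\lambda^i$, and an intensity assignment within that window. Let $X^i_t$ be the resulting random fraction of $i$ completed by the end of period $t$. For $0<\theta<1$ put

$$X^i_t(\theta)=\min\{z:\Pr(X^i_t\le z)\ge\theta\}.$$

Quantiles are monotone and commute with adding constants. They therefore inherit the relations $X^i_{t-1}\le X^i_t\le X^i_{t-1}+a^i$, $X^i_{r^i-1}=0$ and $X^i_{d^i}=1$.

Let $(i,j)\in A$. If $X^j_t(\theta)>0$, then (1b) gives

$$\theta>\Pr(X^j_t=0)\ge\Pr(X^i_{t-1}<1),$$

so $X^i_{t-1}(\theta)=1$. Thus every $\theta$ defines a plan. There are polynomially many distinct such plans, and averaging over $\theta$ restores the expectations of all $X^i_t$. The reverse inclusion holds because $Y^*(I)$ is convex. □

Consequently, LP is at least as strong as any bound obtained by relaxing the resource-free problem to a convex set and then adding the resource constraints. This includes the master program of Hans, and the relaxation of Kis with all its $(S_1,S_2)$ inequalities.

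Cuts that involve the resources, such as flow covers, can improve on LP for individual instances. By Theorem 2, no polynomial-time use of them improves the worst-case ratio on a class closed under splitting, unless P = NP.

## 4. Computational complexity of a layered graph problem

### 4.1. Balanced cuts

The *density* of a subset of a finite set is the fraction of elements it contains. We start from the sparsest cut reduction of [11], in the form extracted by Bonnet [3, Lemma 3], with the weights rescaled.

**Theorem 3** ([3, 11]). *There is $\beta>0$ such that for every positive integer $h$ there is an integer $W$ with the following property. Given a graph with nonnegative rational edge weights of total at most $W$, it is NP-hard to distinguish:*

YES: *some vertex set of density in $[\beta,1-\beta]$ has cut weight at most 1;*

NO: *every vertex set, of density $p$ say, has cut weight at least $hp(1-p)$.*

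It is convenient to replace the graph by permutations.

**Lemma 2.** *Let $\kappa=2h(W+1)$. From such a graph one can construct in polynomial time a set $U$ and a list $\Sigma$ of permutations of $U$ with the following properties. Write $\Phi(B)=\Pr(u\in B,\ \sigma u\notin B)$, where $u\in U$ and $\sigma\in\Sigma$ are uniform and independent.*

(i) *In the YES case, some $S\subseteq U$ of density in $[\beta/2,1-\beta/2]$ has $\Phi(S)\le1/\kappa$.*

(ii) *In the NO case, every $B\subseteq U$ of density $p$ has $\Phi(B)\ge(hp(1-p)-1)/(32\kappa)$.*

The proof is given in Appendix I.

### 4.2. Layered graphs with symmetric labels

The hypothesis of [2] provides labels that do not decrease along arcs. We need labels that are inherited exactly, and that the reduction can permute without knowing them. We follow [6] in starting from Theorem 3 and forming a product. The idea of obtaining symmetry by permuting the components of a tuple is borrowed from Raghavendra and Steurer [13].

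**Theorem 4.** *Fix positive integers $Q,L$ and $0<\delta<1/2$. Consider a set $\Omega$ with an action of the permutations of $\{1,\dots,Q\}$, and a digraph on $\{1,\dots,L\}\times\Omega$ whose arcs lead from each layer to the next. It is NP-hard to distinguish the following cases.*

YES: *The vertices have labels in $\{0,1,\dots,Q\}$ such that*

(i) *an arc leaving a vertex of label $g\ne0$ enters a vertex of label $g$;*

(ii) *if $(\ell,v)$ has label $g$, then $(\ell,\pi v)$ has label $\pi(g)$ for every permutation $\pi$, where $\pi(0)=0$;*

(iii) *label 0 has density at most $\delta$ in each layer.*

NO: *For all $\ell<\ell'$ and all $B,B'\subseteq\Omega$ of density at least $\delta$, there is a path from $\{\ell\}\times B$ to $\{\ell'\}\times B'$.*

We use the Efron–Stein inequality [4, Theorem 3.1]. It states that a function $\varphi$ of independent variables satisfies $\operatorname{Var}\varphi\le\sum_j\mathbb E\operatorname{Var}_j\varphi$, where $\operatorname{Var}_j$ is the variance in variable $j$ with the others fixed.

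*Proof.* Put $\eta=\delta/2$ and choose integers

$$M\ge\frac{13Q^2L}{\eta^2\sqrt\beta},\qquad h>\frac{33QM^2}{\eta^3}. \tag{2}$$

Obtain $W$ from Theorem 3, and $\kappa,U,\Sigma$ from Lemma 2. Then fix an integer $r>L\kappa/\eta^2$.

Let $J$ be a set of coordinates consisting of $Q$ *blocks* of size $M^2r^2$. A *move* $(j,\sigma)\in J\times\Sigma$ acts on $u\in U^J$ by replacing $u_j$ with $\sigma u_j$. A *script* is a sequence of $\kappa r$ moves. A script *can steer* $u$ to $u'$ if $u'$ arises by applying a subsequence of the script to $u$ and then changing at most $r$ coordinates arbitrarily.

Let $\Omega$ consist of all tuples $(u,\alpha_1,\dots,\alpha_L)$, where $u\in U^J$ and the $\alpha_\ell$ are scripts. Join such a tuple in layer $\ell$ to $(u',\alpha'_1,\dots,\alpha'_L)$ in layer $\ell+1$ if

- $\alpha_\ell$ can steer $u$ to $u'$, and
- the sequences $\alpha_{\ell+1}\cdots\alpha_L$ and $\alpha'_{\ell+1}\cdots\alpha'_L$ differ in at most $r$ moves.

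Since $|J|$, $L$ and $\kappa r$ are constants, the construction takes polynomial time. A permutation of the blocks acts on $u$ and on the coordinates named in the moves. This action preserves the arcs.

**Claim 1.** In the YES case of Theorem 3, the required labels exist.

*Proof.* Take $S$ from Lemma 2. The *score* of a block is the number of its coordinates with $u_j\in S$. Give a vertex the label $g$ if block $g$ has the strictly largest score at this vertex and at all vertices reachable from it. If there is no such block, give it the label 0. Properties (i) and (ii) are immediate.

For (iii), take a uniformly random vertex of any layer. Call $j$ *exposed* if some subsequence of $\alpha_1\cdots\alpha_L$ takes $u_j$ to the other side of the cut defined by $S$. In that case the last move of some nonempty subsequence of the moves on $j$ crosses the cut.

Condition on the coordinates named in all moves, and let $n_j$ moves name $j$. For a fixed nonempty subsequence of these, the point preceding its last move is uniform and independent of the last permutation. That move therefore crosses with probability $2\Phi(S)\le2/\kappa$. As $L\kappa r\le|J|$, we get

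$$\Pr(j\text{ is exposed})\le\frac2\kappa\,\mathbb E(2^{n_j}-1)=\frac2\kappa\left(\Big(1+\frac1{|J|}\Big)^{L\kappa r}-1\right)\le\frac{4Lr}{|J|}.$$

By Markov's inequality, with probability at least $1-\eta$ there are at most $4Lr/\eta$ exposed coordinates.

Along any path from our vertex, at most $Lr$ coordinates are changed arbitrarily, and at most $Lr$ are named in rewritten moves that can still be applied. Every other coordinate undergoes a subsequence of its original moves. So, on the above event, at most $\Delta=6Lr/\eta$ coordinates change sides.

The scores are independent binomial variables with standard deviation at least $Mr\sqrt\beta/2$. A binomial variable takes no value with probability above the reciprocal of its standard deviation. Hence the probability that some two scores differ by at most $\Delta$ is at most

$$\frac{Q^2}2\cdot\frac{2(2\Delta+1)}{Mr\sqrt\beta}\le\frac{13Q^2L}{\eta M\sqrt\beta}\le\eta.$$

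Outside the two exceptional events, the leading block keeps its lead along every path. This proves (iii). □

**Claim 2.** In the NO case, let $Z\subseteq U^J$ have density at least $\eta$. With probability greater than $1-\eta$, a random script can steer an independent random point into $Z$.

*Proof.* Using the Hamming distance, define

$$\varphi_0(u)=\max\Big\{0,\ 1-\frac{\operatorname{dist}(u,Z)}r\Big\},\qquad \varphi_{t+1}(u)=\mathbb E_\mu\max\{\varphi_t(u),\varphi_t(\mu u)\},$$

where $\mu$ is a random move. These functions take values in $[0,1]$, equal 1 on $Z$, and are nondecreasing in $t$. Moves preserve Hamming distances, so changing one coordinate changes $\varphi_t$ by at most $1/r$.

By induction, $\varphi_t(u)$ is at most the expected maximum of $\varphi_0$ over the points obtained from $u$ by subsequences of $t$ random moves. Therefore the probability in the claim is at least $\mathbb E\varphi_{\kappa r}$. Suppose that $\mathbb E\varphi_{\kappa r}\le1-\eta$. Then for every $t\le\kappa r$, the function $\varphi_t$ exceeds its mean by at least $\eta$ on $Z$. Hence $\operatorname{Var}\varphi_t\ge\eta^3$.

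Consider a function $f$ on $U$ whose range has length at most $1/r$. Let $p_z$ be the density of $\{f\le z\}$. For independent uniform $u,u'\in U$,

$$\int p_z(1-p_z)\,dz=\tfrac12\mathbb E|f(u)-f(u')|\ge\tfrac r2\mathbb E(f(u)-f(u'))^2=r\operatorname{Var}f.$$

Integrating Lemma 2(ii) over the range of $f$ now gives

$$\mathbb E\max\{0,f(\sigma u)-f(u)\}=\int\Phi(\{f\le z\})\,dz\ge\frac1{32\kappa}\Big(hr\operatorname{Var}f-\frac1r\Big).$$

Apply this to each coordinate of $\varphi_t$ and average. The Efron–Stein inequality and (2) yield

$$\mathbb E\varphi_{t+1}-\mathbb E\varphi_t\ge\frac1{32\kappa}\Big(\frac{hr\eta^3}{|J|}-\frac1r\Big)=\frac1{32\kappa r}\Big(\frac{h\eta^3}{QM^2}-1\Big)>\frac1{\kappa r}.$$

After $\kappa r$ steps the mean exceeds 1, a contradiction. □

To finish the proof, consider the NO case and a set $B'$ of density at least $\delta$ in layer $\ell+1$. Project it onto the pairs $(u,\omega)$, where $\omega=\alpha_{\ell+1}\cdots\alpha_L$. The projection has density at least $2\eta$. So the set $Z$ of points $u$ whose fibre has density at least $\eta$ has itself density at least $\eta$.

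Take a random vertex of layer $\ell$. By Claim 2, with probability greater than $1-\eta$ its script $\alpha_\ell$ can steer $u$ to some $u'\in Z$. Choose $u'$ as a function of $(u,\alpha_\ell)$, so that $\omega$ is independent of it.

The Hamming distance from $\omega$ to the fibre of $u'$ has variance at most $L\kappa r$, by the Efron–Stein inequality. It is zero with probability at least $\eta$. If it exceeded $r$ with probability at least $\eta$, its variance would be at least $\eta^2r^2>L\kappa r$.

Thus the vertices with an arc into $B'$ have density greater than $1-\delta$. Since $1-\delta>\delta$, the argument can be repeated through the preceding layers. In each of them, the vertices with a path to $B'$ meet every set of density at least $\delta$. □

## 5. Optimality of the window formulation

### 5.1. Turning fractional solutions into hard instances

*Proof of Theorem 1.* Rational points are dense in the polytope defined by (1a), (1b) and $\lambda\ge0$. So there is a solution of (1), with load within $\varepsilon/2$ of $y^*$, in which every $\lambda^i_{se}$ is a multiple of some $1/Q$. It gives activity $i$ a list of $Q$ windows, each with a point of its polytope. The contribution of $i$ to the load is the average of these points.

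Sort the first and the last periods of these windows separately:

$$s^i_1\le\dots\le s^i_Q,\qquad e^i_1\le\dots\le e^i_Q.$$

For some permutation $\pi_i$, the $g$-th window is $[s^i_g,e^i_{\pi_i(g)}]$. Let $y^i_g$ be its point.

Let $(i,j)\in A$ and $t=e^i_g$. At least $Q-g+1$ windows of $i$ end at $t$ or later. By (1b), at most $g-1$ windows of $j$ start by $t$. Hence

$$e^i_g<s^j_g,\qquad (i,j)\in A,\ 1\le g\le Q. \tag{3}$$

We also need an *early plan*. Number the activities $1,\dots,L$ in topological order. Give each activity $i$ a window from its list that ends in period $e^i_1$, together with its point. This is a plan by (3).

Let $\Gamma$ be the sum of the diameters of the polytopes $P^i(1,T)$. Choose $0<\delta<1/2$ with $2\delta\Gamma\le\varepsilon$, and take a layered graph from Theorem 4. Put $n=|\Omega|$. The split $I'$ has a copy $(i,v)$ of activity $i$ for each $v\in\Omega$. For $(i,j)\in A$, copy $(i,v)$ precedes copy $(j,v')$ if the layered graph contains a path from $(i,\pi_iv)$ to $(j,v')$.

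*The YES case.* If $(i,v)$ has label $g\neq0$, give the copy the $g$-th window of $i$ and the point $y^i_g/n$. Copies with label 0 follow the early plan, with their points divided by $n$.

Consider an arc from $(i,v)$ to $(j,v')$. If the first copy has label 0, it ends in period $e^i_1<s^j_1$, before any copy of $j$ starts. If it has label $g\ne0$, then $(i,\pi_iv)$ has label $\pi_i(g)$, and so does $(j,v')$. The arc is then respected by (3).

By property (ii), the nonzero labels are equally frequent in each layer. The load therefore differs from the fractional load by at most $\delta\Gamma\le\varepsilon/2$. This gives (a).

*The NO case.* Take any plan of $I'$. Let $s^i$ be the first period by which the windows of at least $\delta n$ copies of $i$ have started. Let $e^i$ be the last period such that at least $\delta n$ of these windows end in it or later.

Let $(i,j)\in A$. Since $\pi_i$ permutes $\Omega$, the NO property gives an arc from a copy of $i$ ending at $e^i$ or later to a copy of $j$ starting by $s^j$. Thus $e^i<s^j$.

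More than $(1-2\delta)n$ copies of $i$ have their windows inside $[s^i,e^i]$. Multiply their points by $n$ and average them. By monotonicity and convexity, the result lies in $P^i(s^i,e^i)$. These windows and points form a plan of $I$. Its load differs from the given one by at most $2\delta\Gamma\le\varepsilon$, which gives (b). □

*Proof of Theorem 2.* Choose an instance $(I,F)\in\mathcal C$ with $\mathrm{OPT}>\rho\,\mathrm{LP}$, and $\gamma>0$ with $\mathrm{OPT}-\gamma>\rho(\mathrm{LP}+\gamma)$. Apply Theorem 1 to an optimal fractional load. The function $F$ is uniformly continuous on bounded sets. So for small $\varepsilon$, the optimum of the split is at most $\mathrm{LP}+\gamma$ in case (a), and at least $\mathrm{OPT}-\gamma$ in case (b). An estimate within $\rho$ distinguishes these cases. The second assertion is the definition of the gap. □

Hard limits on the external capacity can be treated in the same way. Suppose that some fractional load satisfies them strictly and costs less than $z_1$, while no plan within the limits costs at most $z_2$. Since $Y(I)$ is compact, Theorem 1 makes it NP-hard to distinguish splits with a feasible plan of cost below $z_1$ from splits with no feasible plan of cost at most $z_2$.

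Hardness proofs now reduce to exhibiting a gap. For the cost of external capacity we obtain the following.

**Corollary 1.** *For every $\varepsilon>0$ there is a horizon $T$ such that the following is NP-hard for RCPSVP with one resource of constant internal capacity: distinguish instances in which some plan covers at most an $\varepsilon$ fraction of the total requirement externally from instances in which every plan covers at least a $1-\varepsilon$ fraction externally.*

*Proof.* Let $T=m^2$, and let the capacity be $1/m$. Take a chain of $m$ *heavy* activities with $a^i=1$ and requirement 1. Between consecutive heavy activities insert an activity with $a^i=1/(m-1)$ and requirement 0.

For each $g\in\{1,\dots,m\}$ there is a plan that executes the $j$-th heavy activity in period $(j-1)m+g$. The average of these plans has load $1/m$ in every period. On the other hand, any plan leaves at most $m^2-(m-1)^2<2m$ periods for the heavy activities. So fewer than 2 of the $m$ required units are covered internally. Take $m$ large and apply Theorem 1. □

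### 5.2. An algorithm attaining the gap

The next algorithm does not need to know the class or its gap. It groups activities that look alike in the fractional solution, as is done for covering problems in [8]. Carathéodory's theorem lets us do so without any loss.

**Theorem 5.** *Let $\mathcal C$ be a class of RCPSVP instances with bounded $T$ and $|R|$ and finite gap. Suppose that $\mathcal C$ is closed under adding arcs, as long as a plan still exists and the depth does not grow. Then a plan of cost at most $\mathrm{gap}(\mathcal C)\cdot\mathrm{LP}$ can be found in polynomial time. If $\mathcal C$ is also closed under splitting, every smaller constant approximation ratio is NP-hard to achieve.*

*Proof.* By Lemma 1 and Carathéodory's theorem, we can write an optimal fractional load as a convex combination of the loads of at most $|R|T+1$ plans. The *type* of an activity consists of its windows in these plans and the number of activities on a longest path ending in it. The latter is at most $T$, so the number of types is bounded in terms of $T$ and $|R|$.

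For every $(i,j)\in A$, add all arcs from activities of the type of $i$ to activities of the type of $j$. Call the result $\hat I$. The depth has not grown, and all the plans in the combination remain plans. Hence $\hat I$ belongs to $\mathcal C$ and has the same value LP as $I$. Its optimum is therefore at most $\mathrm{gap}(\mathcal C)\cdot\mathrm{LP}$.

In a plan of $\hat I$, the windows of all activities of one type can be replaced by the smallest window containing them. No arc is violated, because two types are joined either completely or not at all. We can thus solve $\hat I$ by enumerating one window per type and solving a linear program for each choice that respects the arcs. The number of choices is bounded, and the result is a plan of $I$. The last assertion follows from Theorem 2. □

## 6. Thresholds for the makespan

For the makespan in continuous time we can evaluate the threshold and attain it without bounding the horizon.

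Fix the number $K$ of resources, which have constant rational capacities $b>0$. Activity $i$ has work $w_i>0$. While it holds the resource vector $x$, it progresses at rate $f_i(x)$, and allocations may change at any time. There are precedence constraints, but no release times or deadlines.

The functions $f_i$ belong to a family $\mathcal F$ of continuous, concave, nondecreasing functions $\mathbb R^K_+\to\mathbb R_+$ that are positive at positive vectors. We assume that they can be evaluated in polynomial time to any fixed relative accuracy. Note that

$$f(\theta x)\ge\theta f(x),\qquad 0\le\theta\le1. \tag{4}$$

A *bundle* $S$ is a nonempty finite set of activities without arcs. Let $C(S,b)$ be its minimum makespan under capacities $b$. By Jensen's inequality, constant allocations are optimal for a bundle. Define

$$\rho(\mathcal F)=\sup\ \frac1m\sum_{\ell=1}^mC(S_\ell,b), \tag{5}$$

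where the supremum is over all $m$ and $b$, all bundles $S_\ell$, and all vectors $b_\ell\ge0$ such that $C(S_\ell,b_\ell)\le1$ and $\frac1m\sum_\ell b_\ell\le b$. By (4), $C(S_\ell,b)\le1+\sum_kb_{\ell k}/b_k$. Hence $\rho(\mathcal F)\le K+1$.

**Theorem 6.** *Under these assumptions, the makespan can be approximated in polynomial time within $\rho(\mathcal F)+\varepsilon$ for every fixed $\varepsilon>0$. Every constant ratio below $\rho(\mathcal F)$ is NP-hard to achieve.*

*Proof.* We use the relaxation of [9], with one resource constraint per resource. Minimize $D$ over durations $p_i$ and allocations $x_i$ such that $p_if_i(x_i)\ge w_i$, every path has total duration at most $D$, and $\sum_ip_ix_i\le Db$. Averaging the allocation of each activity in an optimal schedule gives a solution with $D=\mathrm{OPT}$ and all $x_i\le b$.

Round these allocations up to the grid with coordinates $\varepsilon(1+\varepsilon)^jb_k/|N|$, $j\ge0$. The total consumption is then at most $(1+2\varepsilon)Db$. Only polynomially many grid points are needed. Solve the linear program whose variables are the times spent by each activity at each grid point, and average its allocations. This gives a rational solution with $D\le(1+O(\varepsilon))\mathrm{OPT}$.

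By (4), stretching all durations and reducing all allocations in proportion preserves feasibility. So we may assume that the longest path has duration exactly $D$. Start every activity as early as possible, ignoring the capacities. The portions of work between consecutive completion times form at most $|N|$ bundles. Execute these bundles one after another under capacities $b$.

For the analysis, subdivide the time intervals into pieces of equal length. The average resource usage of the pieces is at most $b$, and $C$ is homogeneous in the works. By (5), the optimal makespans of the bundles sum to at most $\rho(\mathcal F)D$. Each bundle can be scheduled within a factor $1+O(\varepsilon)$ by solving its own relaxation and using the constant allocations $p_ix_i/D$. This proves the first assertion.

For the second, choose data in (5) with rational works and value $\rho'$ close to $\rho(\mathcal F)$. Apply Theorem 4 with $Q=m$ and $L$ a large multiple of $m$, and put $n=|\Omega|$. Replace each vertex of layer $\ell$ by a copy of $S_\ell$, with indices taken modulo $m$. Replace each arc by all arcs between the two copies. The capacities are $nb$.

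In the YES case we stagger the labels, as in [2]. A copy in layer $\ell$ with label $g\in\{0,\dots,m\}$ runs in unit time slot $\ell+g$ and uses $b_\ell$. All arcs are respected. In any slot, the nonzero labels are in layers with distinct residues, and each has at most $n/m$ copies there. Together they use at most $nb$, while label 0 uses at most $\delta mnb$. By (4), the optimum is at most $(1+\delta m)(L+m)$.

In the NO case, define times $s^\ell,e^\ell$ from the start and completion times of the copies, as in the proof of Theorem 1. Then $e^\ell\le s^{\ell+1}$, and more than $(1-2\delta)n$ copies of $S_\ell$ are executed within $[s^\ell,e^\ell]$. Average their allocations over copies and time. Concavity and (4) give

$$e^\ell-s^\ell\ge C\big(S_\ell,\,b/(1-2\delta)\big)\ge(1-2\delta)\,C(S_\ell,b).$$

So the optimum is at least $(1-2\delta)L\rho'$. The ratio of the two bounds tends to $\rho'$ as $L\to\infty$ and $\delta\to0$. □

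**Corollary 2.** *Let $K=1$, and put $G(z)=\sup\{f(zx)/f(x):f\in\mathcal F,\ x>0\}$ for $z>0$. Then $\rho(\mathcal F)$ is the value at 1 of the least concave majorant of $G$. Unless P = NP, a polynomial-time approximation scheme exists if and only if all members of $\mathcal F$ are multiples of $x^\alpha$ for one $\alpha\in[0,1]$.*

*Proof.* Since $G$ is nondecreasing, the value of the majorant at 1 is the supremum of $\frac1m\sum G(z_\ell)$ over positive $z_\ell$ with average at most 1.

In (5) we may take all $b_\ell>0$, at an arbitrarily small loss by (4). Dividing positive allocations by $b_\ell/b$ shows that $C(S_\ell,b)\le G(b_\ell/b)$, and zero allocations are covered by continuity.

Conversely, given the $z_\ell$, choose $f_\ell$ and rational $x_\ell$ that nearly attain $G(z_\ell)$. Let $b$ be a common multiple of the $x_\ell$. Let $S_\ell$ consist of $b/x_\ell$ activities with function $f_\ell$ and work $f_\ell(z_\ell x_\ell)$. Equal allocations are optimal, so $C(S_\ell,z_\ell b)=1$ and $C(S_\ell,b)=f_\ell(z_\ell x_\ell)/f_\ell(x_\ell)$. This proves the formula.

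If $\rho(\mathcal F)=1$, a supporting line of the majorant gives $G(z)\le1+\alpha(z-1)$ for some $\alpha$. For every $f\in\mathcal F$, this forces $xf'(x)=\alpha f(x)$ wherever $f$ is differentiable. A concave function is locally Lipschitz on $(0,\infty)$, so $f$ is a multiple of $x^\alpha$, and necessarily $\alpha\in[0,1]$. Conversely, $G(z)=z^\alpha$ is concave and $G(1)=1$. Now apply Theorem 6. □

*Example 2.* For $\mathcal F=\{x,\sqrt x\}$ we have $G(z)=\max\{z,\sqrt z\}$, whose majorant is $z+1/4$ for $z\ge1/4$. The threshold is therefore $5/4$, although either function alone admits an approximation scheme.

The continuous-time version of RCPSVP has $f(x)=\min\{a,\min_{k:q_k>0}x_k/q_k\}$. In (5), take $m$ bundles of one activity each, with unit work and $a=1$. Let the $k$-th require $mb_k$ units of resource $k$ for $k\le K$, and let the others require nothing. The value is $(Km+m-K)/m$, so the threshold is $K+1$. Here the relaxation is simply the larger of the path bound and the resource bound, the combination used in [7, Section 7.2]. □

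## 7. Conclusions and future work

Given Theorem 3 and P ≠ NP, the window formulation has the best worst-case ratio of all polynomial-time bounds on every class closed under splitting. For RCPSVP it is exactly the convexification of the precedence constraints. Better guarantees must therefore exploit a property that splitting destroys, such as a tree-shaped network or a small number of large activities.

Three questions remain open here. Theorem 2 identifies the threshold with a gap, but does not evaluate that gap for a given class. The running time in Theorem 5 grows very quickly with $T$ and $|R|$, and we have no general rounding algorithm when these are part of the input. Finally, our proof averages executions within a window, so it does not capture gaps caused by nonconvex sets of executions.

## Appendix I

*Proof of Lemma 2.* We may assume that the graph is simple. Let it have $\nu$ vertices. Replace an edge of weight $w$ by $\lceil\nu^2w\rceil$ parallel edges, which gives at most $(W+1)\nu^2$ edges in total.

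For each vertex form a *cloud* consisting of its edge ends and $\kappa\nu$ further points. Let $U$ be the union of the clouds. Then $\kappa\nu^2\le|U|\le2\kappa\nu^2$, and the edge ends have density at most $1/h$.

Order each cloud cyclically. The list $\Sigma$ has $2|U|$ members. Half of them equal the involution that exchanges the two ends of every edge and fixes all other points. The others rotate all clouds by $1,\dots,|U|$ positions, respectively.

In the YES case, let $S$ be the union of the clouds on one side of the cut. Both $S$ and its complement have density at least $\beta/2$. Rotations preserve $S$, and at most $2\nu^2$ edges cross the cut. Hence $\Phi(S)\le2\nu^2/(2|U|)\le1/\kappa$.

In the NO case, let $B\subseteq U$ have density $p$. Round it by majority to a union $B_0$ of clouds, and let $z$ be the number of points changed. Let $p_0$ be the density of the corresponding vertex set, and let $m$ be the number of edges in its cut. Then

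$$m\ge h\nu^2p_0(1-p_0),\qquad |p-p_0|\le\frac z{|U|}+\frac1h.$$

The involution moves at least $\max\{0,m-z\}\ge(m-z)/8$ points out of $B$.

In a cloud of size $c$, a random rotation maps a given point to any given point with probability at least $1/(2c)$. If $a$ points of the cloud lie in $B$, the expected number leaving $B$ is therefore at least $a(c-a)/(2c)\ge\min\{a,c-a\}/4$. These lower bounds sum to $z/4$.

Using $h\le2\kappa$, we conclude that

$$\Phi(B)\ge\frac{m+z}{16|U|}\ge\frac h{32\kappa}\Big(p_0(1-p_0)+\frac z{|U|}\Big)\ge\frac{hp(1-p)-1}{32\kappa}.$$

The last step holds because $p(1-p)$ is 1-Lipschitz on $[0,1]$. □
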